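\documentclass[12pt,a4paper]{article}
\usepackage[hmargin=2.5cm,vmargin=3.0cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Regress-Later Estimates in Least Squares Monte Carlo\\ with Arbitrarily Many Exercise Dates}
\author{Claude}
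\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least Squares Monte Carlo values an option with early exercise by running one regression per exercise date, and the standard error bounds grow with the number $M$ of dates. We prove that for the Regress-Later method with martingale basis functions the error stops growing. Let $\eps$ be the $L_2$ distance from the value function to those combinations of basis functions that dominate the payoff, and let $L\ge\eps$ bound the time decay of the payoff. The worst-case error of the recursion is then of exact order $\min\{\sqrt M\,\eps,\sqrt{L\eps}\}$. The constants are absolute, and no Markov property, smoothness or compactness is needed. Conversely, in the American limit the error is at least $\eps$, so the method converges if and only if $\eps$ tends to zero. With $K$ basis functions, $O(K\log K)$ suitably drawn points per date attain the bound $\sqrt{L\eps}$. Ordinary least squares on a single set of $N$ paths obeys a weaker bound that is also free of $M$. In an explicit example with weighted least squares, the mean-square error is $O(N^{-2}\log^2N)$ for all $M$ simultaneously.
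\end{abstract}

\section{Introduction}\label{sec:intro}
Least Squares Monte Carlo (LSMC) replaces the conditional expectations in a dynamic programme by regressions on simulated data; see \citet{Carriere}, \citet{LS} and \citet{TVR}. In the conventional form, Regress-Now, the regressors are observed at the start of each period. In the Regress-Later form of \citet{GY} they are observed at its end, and they are chosen to be martingales so that the fitted function can be carried back exactly. \citet{BS} use the same idea for backward stochastic differential equations. \citet{BPS} point out that a Regress-Later regression has no noise other than its approximation error. For a single period they deduce that the mean-square error can fall almost as fast as $N^{-2}$ in the sample size $N$.

The main application of LSMC, however, is to American options, where the number $M$ of periods is large and every regression is run on the output of the previous one. Here the available theory is pessimistic. With exact projections, the bound of \citet{TVR} is $\sqrt M$ times the approximation error at one date. The finite-sample bounds of \citet{Egloff} and \citet{Zanger}, and those of \citet{BP} for Regress-Later, have constants that grow geometrically in $M$. \citet{BKS} note that the existing estimates therefore give regression methods no polynomial complexity in continuous time, and they turn to a stochastic mesh. \citet{Stentoft} advises practitioners against iterating on fitted value functions. We know of no result that says whether this iteration stays accurate as $M\to\infty$, or for which bases.

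We answer both questions for Regress-Later. The relevant quantity turns out to be the \emph{superreplication error} $\eps$, the distance from the value function to those elements of the regression space that lie above the payoff. Firstly, we show that the error of the recursion is at most $10\eps+5\sqrt{L\eps}$ for every $M$, where $L$ measures the time decay of the payoff. Errors can accumulate at the rate $\sqrt M$ until $M$ reaches $L/\eps$, and after that they no longer do. A matching example shows that this description is exact up to constants. Secondly, we show that the error in the American limit is at least $\eps$. Convergence is thus equivalent to approximation from above, and completeness of the basis in $L_2$ is not enough. Thirdly, we show that the sample size need not grow with $M$ either. With fresh, unbiased regressions the bound has no Monte Carlo term at all. For ordinary least squares on one set of paths, and for Regress-Now, we obtain bounds that are free of $M$ but have the weaker exponent $1/3$ in $\eps$ and contain a sampling term. Finally, we recover the rate $N^{-2}$ of \citet{BPS}, up to logarithms, for kinked payoffs and any number of dates.

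The proofs read the algorithm as a Galerkin scheme for an obstacle problem. Our energy inequalities are in the spirit of \citet{Falk}, and the key step is an analogue, for least squares projections, of the inequality of \citet{LewyS}. Approximation from above is familiar from linear programming methods, where it is imposed as a constraint \citep{dFVR,Christensen}. Regress-Later imposes no constraint but is governed by one all the same.

Section \ref{sec:model} sets up the stopping problem and the estimators. Section \ref{sec:rates} contains the general upper and lower bounds. Section \ref{sec:sieves} works them out for two bases, and Section \ref{sec:conclusion} concludes. All lemmas are proved in the appendix.

\section{Mathematical Model for Regress-Later with many exercise dates}\label{sec:model}
Let $(\Omega,\cF,\{\cF_j\}_{j=0}^M,\PP)$ be a filtered probability space with $M\ge1$. We write $\EE_j=\EE[\,\cdot\,|\cF_j]$, and $\ip\cdot\cdot$ and $\norm\cdot$ for the inner product and norm of $L_2(\PP)$. Exercise at date $j$ yields the discounted payoff $X_j\in L_2(\cF_j)$. The value process is given by
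\[
V_M=X_M,\qquad V_j=\max\{X_j,\EE_jV_{j+1}\},
\]
and the price is $\EE V_0$. The exercise premium $a_j:=V_j-\EE_jV_{j+1}$ satisfies
\begin{equation}\label{eq:compl}
a_j\ge0,\qquad (V_j-X_j)\,a_j=0 .
\end{equation}

\begin{assumption}\label{as:decay}
There is $L\ge0$ such that $X_j\le\EE_jX_{j+1}+\ell$ for all $j<M$, where $\ell:=L/M$.
\end{assumption}

In words, waiting one period costs at most $\ell$. Since $V_{j+1}\ge X_{j+1}$, it follows that $a_j\le\ell$, and hence
\begin{equation}\label{eq:wait}
0\le V_j-\EE_jV_i\le(i-j)\ell,\qquad j\le i .
\end{equation}

\begin{example}\label{ex:put}{\it (Puts and calls)}
Let the dates be $t_j=jT/M$, let $r\ge0$ be the interest rate, and let the discounted asset prices $S_1,\dots,S_d$ be square-integrable martingales. By Jensen's inequality the basket put $(ke^{-rt}-\sum_iS_i(t))^+$ and the put on the minimum satisfy Assumption \ref{as:decay} with $L=rkT$. The corresponding basket call satisfies it with $L=0$. These constants depend neither on $M$ nor on the model.
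\end{example}

\subsection{Regress-Later}
Let $\bm e_j$ be an $\cF_j$-measurable vector of $K$ square-integrable basis functions. We denote its span by $\cH_j$ and the orthogonal projection onto $\cH_j$ by $\Pi_j$. As in \citet{GY} we assume the following.

\begin{assumption}\label{as:mart}
The first component of $\bm e_j$ equals $1$, and $\EE_j\bm e_{j+1}=\bm e_j$ for $j<M$.
\end{assumption}

Discounted prices of European claims, together with the bond, form such a basis. So do Hermite polynomials of a Brownian motion. With exact projections the Regress-Later recursion reads
\begin{equation}\label{eq:RL}
u_M=X_M,\qquad v_j=\Pi_ju_j,\qquad u_j=\max\{X_j,\EE_jv_{j+1}\}\quad(j<M).
\end{equation}
In a simulation $\Pi_j$ is replaced by a sample regression $\hat\Pi_j$, which gives $\hat u_j$ and $\hat v_j$. The operators $\EE$, $\EE_j$ and the norm $\norm\cdot$ always treat fitted coefficients as constants. Expectation and probability with respect to the simulation are written $\Es$ and $\Ps$.

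We measure the quality of the basis by the superreplication error
\begin{equation}\label{eq:eps}
\eps:=\max_{0\le j\le M}\ \inf\big\{\norm{p-V_j}:\ p\in\cH_j,\ p\ge X_j\text{ a.s.}\big\},
\end{equation}
with $\inf\emptyset=\infty$. If $\eps<\infty$, the infima are attained, and we call the minimisers $p_j$. Each date is treated separately in \eqref{eq:eps}, and no relation between $p_j$ and $p_{j+1}$ is required.

\subsection{Regress-Now}
The Regress-Now value iteration of \citet{TVR} regresses the next value on the current basis functions:
\begin{equation}\label{eq:RN}
\hat u_M^{\it now}=X_M,\qquad \hat u_j^{\it now}=\max\{X_j,\hat\Pi_j\hat u_{j+1}^{\it now}\}.
\end{equation}
Its response is not $\cF_j$-measurable, so it contains noise even if the basis is perfect.

\section{Convergence Rates uniformly in the number of exercise dates}\label{sec:rates}
Assumptions \ref{as:decay} and \ref{as:mart} are in force throughout. In this section $C$ denotes an absolute constant.

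\subsection{The error saturates}
We begin with simulations that use a new sample at each date.

\begin{assumption}\label{as:sample}
The regressions $\hat\Pi_0,\dots,\hat\Pi_M$ are independent, and there is $\theta\le1/2$ such that for all $f\in L_2(\PP)$
\[
\Es\,\hat\Pi_jf=\Pi_jf,\qquad \Es\norm{\hat\Pi_jf-\Pi_jf}^2\le\theta\norm{f-\Pi_jf}^2 .
\]
\end{assumption}

This can be arranged in every model. \citet{DWH} prove that for any $K$ square-integrable regressors there is a random design of $O(K\log K+K/\theta)$ points on which weighted least squares has these two properties, whatever the square-integrable response. The design depends only on the law of the regressors, which in LSMC is known.

\begin{theorem}\label{th:main}
For every $M$ the recursion \eqref{eq:RL} satisfies
\begin{equation}\label{eq:main}
\max_{0\le j\le M}\norm{v_j-V_j}\le\min\big\{\sqrt{M+1}\,\eps,\ 10\eps+5\sqrt{L\eps}\big\}.
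\end{equation}
If Assumption \ref{as:sample} holds as well, then
\begin{equation}\label{eq:mainsample}
\max_{0\le j\le M}\big(\Es\norm{\hat v_j-V_j}^2\big)^{1/2}\le20\eps+10\sqrt{L\eps}.
\end{equation}
\end{theorem}

The first term of the minimum is the classical bound, and the second is new. According to \eqref{eq:mainsample}, $O(K\log K)$ points per date give the same bound as exact projections up to a factor two, however many dates there are.

For the proof put $\Delta_j:=v_j-V_j$ and $q_j:=\norm{u_j-v_j}^2$. For $j<M$ put
\[
b_j:=(X_j-\EE_jv_{j+1})^+,\qquad d_j:=\Pi_jb_j,\qquad s_j:=\norm{\Delta_{j+1}-\EE_j\Delta_{j+1}}^2 .
\]
Since $\EE_jv_{j+1}\in\cH_j$, only the exercise gain $b_j$ is actually regressed:
\begin{equation}\label{eq:push}
v_j=\EE_jv_{j+1}+d_j,\qquad u_j-v_j=b_j-d_j,\qquad \EE d_j=\EE b_j .
\end{equation}
We need two lemmas.

\begin{lemma}\label{lem:energy}
For $j<M$ and every $w\in\cH_j$ with $w\ge X_j$,
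\[
\norm{\Delta_j}^2+q_j+s_j\le\norm{\Delta_{j+1}}^2+2\ip{d_j}{w-V_j}.
\]
\end{lemma}

\begin{lemma}\label{lem:LS}
For $j<M$ we have $\norm{d_j}^2+q_j\le2\ell\norm{d_j}+q_{j+1}$.
\end{lemma}

By Lemma \ref{lem:energy}, a date adds at most $2\eps\norm{d_j}$ to the squared error. By Lemma \ref{lem:LS}, $\norm{d_j}$ is of order $L/M$, apart from a transient that starts at maturity. The proof consists in controlling this transient.

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume $0<\eps<\infty$, because the argument works with any upper bound for \eqref{eq:eps}. The first bound follows from
\[
\norm{\Delta_j}^2=\norm{\Pi_j(u_j-V_j)}^2+\norm{V_j-\Pi_jV_j}^2\le\norm{\Delta_{j+1}}^2+\eps^2
\]
and $\norm{\Delta_M}^2=q_M\le\eps^2$. For the second we estimate the larger quantity
\[
\cE^2:=\max_{0\le j\le M}\Big(\norm{\Delta_j}^2+\sum_{i=j}^{M-1}s_i+\sum_{i=j}^Mq_i\Big).
\]
By Lemma \ref{lem:energy}, any choice of $w_i\in\cH_i$ with $w_i\ge X_i$ gives
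\begin{equation}\label{eq:summed}
\cE^2\le2\eps^2+2\max_{0\le j\le M}\sum_{i=j}^{M-1}\ip{d_i}{w_i-V_i}.
\end{equation}

\emph{Step 1: the size of the corrections.} Write $\delta_k=\norm{d_{M-k}}$. Lemma \ref{lem:LS} says that $(\delta_k-\ell)^2\le\ell^2+q_{M-k+1}-q_{M-k}$. We multiply by $k$ and sum to obtain
\[
\sum_{k=1}^nk(\delta_k-\ell)^2\le n^2\ell^2+\sum_{k=0}^{n-1}q_{M-k}\le n^2\ell^2+\cE^2 .
\]
The Cauchy-Schwarz inequality then yields
\begin{equation}\label{eq:Tn}
T_n:=\sum_{k=1}^nk\delta_k\le n\cE+2n^2\ell,\qquad 0\le n\le M .
\end{equation}
From now on let $n$ be the largest integer in $[0,M]$ with $n\ell\le\eps$.

\emph{Step 2: the last $n$ dates.} For $i=M-k$ with $1\le k\le n$ we take $w_i=\EE_ip_M+k\ell$. This lies in $\cH_i$ and dominates $X_i$. By \eqref{eq:wait},
\[
w_i-V_i=\EE_i(p_M-X_M)+\phi_i,\qquad0\le\phi_i\le k\ell .
\]
Moreover $d_i-a_i=\Delta_i-\EE_i\Delta_{i+1}$, so that
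\[
\sum_{i=j}^{M-1}d_i=\sum_{i=j}^{M-1}a_i-\Delta_M+\Big(\Delta_j+\sum_{i=j}^{M-1}(\Delta_{i+1}-\EE_i\Delta_{i+1})\Big).
\]
The terms in the large bracket are orthogonal. Hence for $j\ge M-n$ the left-hand side has norm at most $2\eps+\cE$. As $d_i$ is $\cF_i$-measurable, we get for such $j$
\begin{equation}\label{eq:layer}
\sum_{i=j}^{M-1}\ip{d_i}{w_i-V_i}\le\Big\langle\sum_{i=j}^{M-1}d_i,\ p_M-X_M\Big\rangle+\ell T_n\le4\eps^2+2\eps\cE .
\end{equation}

\emph{Step 3: the remaining dates.} If $n<M$, we take $w_i=p_i$ for $i<M-n$. These dates contribute at most $\eps\sum_{k>n}\delta_k$. Summation by parts, \eqref{eq:Tn} and $M/(n+1)\le L/\eps$ give
\[
\sum_{k=n+1}^M\delta_k\le\frac{T_M}M+\sum_{k=n+1}^{M-1}\frac{T_k}{k(k+1)}\le4L+\cE\big(1+\log(L/\eps)\big).
\]
Inserting this and \eqref{eq:layer} in \eqref{eq:summed}, we arrive at
\[
\cE^2\le10\eps^2+8L\eps+2\eps\cE\big(3+\log^+(L/\eps)\big).
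\]
Since $\log^+x\le2\sqrt x/e$, it follows that
\begin{equation}\label{eq:E}
\cE\le(6+\sqrt{10})\eps+(4/e+\sqrt8)\sqrt{L\eps}\le10\eps+5\sqrt{L\eps}.
\end{equation}

\emph{Step 4: sampling.} Put $f=\hat u_j-u_j$, and let $\Es'$ be the expectation over $\hat\Pi_j$ given the samples of later dates. By Assumption \ref{as:sample},
\[
\Es'\norm{\hat v_j-v_j}^2\le\norm{\Pi_jf}^2+2\theta\norm{f-\Pi_jf}^2+2\theta q_j\le\norm f^2+q_j .
\]
Here $\norm f\le\norm{\hat v_{j+1}-v_{j+1}}$ for $j<M$, and $f=0$ for $j=M$. Thus $\Es\norm{\hat v_j-v_j}^2\le\sum_iq_i\le\cE^2$, and \eqref{eq:mainsample} follows from \eqref{eq:E}.
\end{proof}

\begin{remark}
The estimate \eqref{eq:E} also controls the dual upper bound of \citet{Rogers} and \citet{HK}, computed as in \citet{GY} from the martingale $\mu_j=\sum_{i<j}(v_{i+1}-\EE_iv_{i+1})$. At maturity, $\mu$ differs from the Doob martingale of $V$ by $(\sum_is_i)^{1/2}\le\cE$ in $L_2$. Doob's inequality therefore gives $0\le\EE\max_j(X_j-\mu_j)-\EE V_0\le20\eps+10\sqrt{L\eps}$.
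\end{remark}

The next theorem shows that neither regime in \eqref{eq:main} can be improved, even for the price alone.

\begin{theorem}\label{th:sharp}
For all $M\ge1$ and $0<\eps\le L$ there is a problem with $K=2$ that satisfies Assumptions \ref{as:decay} and \ref{as:mart}, has superreplication error at most $\eps$, and for which
\[
\EE v_0-\EE V_0\ge\tfrac1{42}\min\big\{\sqrt M\,\eps,\sqrt{L\eps}\big\}.
\]
\end{theorem}

\begin{proof}
Let $\Omega$ consist of three equally likely points, and let every $\cF_j$ be the power set. Put $n=\min\{M,L/\eps\}$, $\rho=1/(2\sqrt n)\le1/2$ and $c=2L/(3M)$. At every date the basis consists of $1$ and $x=(1+\rho,1-\rho,0)$, and the payoff is
\[
X_{M-k}=kcx-(\eps,0,0).
\]
Both assumptions hold and $V=X$. The function $kcx$ dominates $X_{M-k}$ and is within $\eps$ of it.

The regression space is the orthogonal complement of $\nu=(\rho-1,1+\rho,-2\rho)$, and $|\nu|^2=2+6\rho^2\le7/2$. Put $y^k=u_{M-k}-kcx$, $h^k=v_{M-k}-kcx$ and $t_k=y^k\cdot\nu$. Then
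\[
y^0=(-\eps,0,0),\qquad h^k=y^k-t_k\nu/|\nu|^2,\qquad y^{k+1}=\max\{y^0,h^k-cx\}.
\]
Let $z_k=y_3^k$ and $z^*=(1-\rho)\eps/(2\rho)$. We claim that $y_2^k=0$, that $0\le z_k\le z^*$, and that
\begin{equation}\label{eq:tk}
\min\{2\rho(z^*-z_k),\ L/(2M)\}\le t_k\le2\rho(z^*-z_k).
\end{equation}
This is clear for $k=0$. If it holds for $k$, then $t_k\ge0$. Hence $h_2^k\le0$, $y_2^{k+1}=0$ and
\[
z_{k+1}=z_k+2\rho t_k/|\nu|^2\in[z_k,z^*].
\]
The upper bound for $t_{k+1}$ follows from $y_1^{k+1}\ge-\eps$, and it is an equality if $y_1^{k+1}=-\eps$. Otherwise $y^{k+1}$ differs from the vector $h^k-cx\perp\nu$ only in its second coordinate, which is larger by at least $c(1-\rho)$. Then $t_{k+1}\ge c(1-\rho^2)\ge L/(2M)$. This proves the claim.

If $z_M\ge z^*/2$, then $z_M\ge\eps\sqrt n/4$. If not, \eqref{eq:tk} gives $t_k\ge\eps n/(4M)$ for all $k<M$, and so $z_M\ge\rho\eps n/7=\eps\sqrt n/14$. Finally $\EE v_0-\EE V_0=\EE[u_0-X_0]\ge z_M/3$.
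\end{proof}

\begin{remark}
Without Assumption \ref{as:mart} the error does not saturate. Let $\xi,\xi'$ be independent random signs known at date $0$. Take $X_M=\xi$, $X_j=-2$ for $j<M$, and let $\cH_j$ be spanned by $1$ and $\xi+(-1)^jt\xi'$ with $0<t<1$. Then $L=0$ and $\eps\le\sqrt2\,t$. Each step shrinks the fitted coefficient by the factor $(1-t^2)/(1+t^2)$, so $\norm{v_0-V_0}\to1$ as $M\to\infty$.
\end{remark}

\subsection{The American limit}
Now let $X(t)$, $0\le t\le T$, be a right-continuous adapted payoff on a filtration that satisfies the usual conditions. Suppose that $\EE\sup_tX(t)^2<\infty$ and that $X(t)+Lt/T$ is a submartingale. Let $\bm e(t)$ be a square-integrable $K$-dimensional martingale with first component $1$ and span $\cH(t)$. Suppose that $X$ and $\bm e$ are $L_2$-continuous at $T$. We write $V(t)$ for the value of the American option and put
\[
\eps_A:=\sup_{0\le t\le T}\ \inf\big\{\norm{p-V(t)}:\ p\in\cH(t),\ p\ge X(t)\big\}\in[0,\infty].
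\]
Let $R_M:=\max_j\norm{v_j-V(t_j)}$ be the error of \eqref{eq:RL} on the grid $t_j=jT/M$.

\begin{theorem}\label{th:american}
In this setting
\[
\eps_A\le\liminf_{M\to\infty}R_M\le\limsup_{M\to\infty}R_M\le10\eps_A+5\sqrt{L\eps_A}.
\]
In particular, along a sequence of bases, $\limsup_MR_M\to0$ if and only if $\eps_A\to0$. If $\eps_A=\infty$, then $R_M\to\infty$.
\end{theorem}

\begin{proof}
By optional sampling, postponing a stopping time by at most $h$ costs at most $Lh/T$. Hence $0\le V(t_j)-V_j\le L/M$, and $0\le V(t)-\EE[V(t')|\cF_t]\le L(t'-t)/T$ for $t\le t'$. In particular $\eps\le\eps_A+L/M$, and the upper bound follows from Theorem \ref{th:main}.

For the lower bound suppose that $R_M\to R<\infty$ along a subsequence. By \eqref{eq:push},
\[
\sum_{j<M}\EE b_j=\EE v_0-\EE X_M\le L+R_M .
\]
Fix $t<T$. Among the first $\lfloor\sqrt M\rfloor$ grid points after $t$ we can therefore choose $t_j$ in such a way that $\EE b_j\to0$ as $M\to\infty$. The function $p^M=\EE[v_{j+1}|\cF_t]\in\cH(t)$ satisfies
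\[
\norm{p^M-V(t)}\le R+o(1),\qquad p^M\ge X(t)-L(t_j-t)/T-\EE[b_j|\cF_t].
\]
Since $\cH(t)$ is finite-dimensional, a subsequence converges in $L_2$ to some $p(t)\in\cH(t)$. It satisfies $p(t)\ge X(t)$ and $\norm{p(t)-V(t)}\le R$.

It remains to treat $t=T$. After discarding redundant basis functions, the Gram matrix of $\bm e(T)$ is invertible, and it is the limit of the Gram matrices of $\bm e(t)$. Also $V(t)\to X(T)$ in $L_2$, because $X(t)\le V(t)\le\EE[X(T)|\cF_t]+L(T-t)/T$. So the coefficients of $p(t)$ stay bounded as $t\uparrow T$, and any limit point defines a suitable $p(T)$.
\end{proof}

\subsection{One set of paths, and Regress-Now}\label{sec:paths}
In practice one draws $N$ independent paths $\omega_1,\dots,\omega_N$ from $\PP$ and uses them at every date. The regressions are then biased and dependent, so Assumption \ref{as:sample} fails. Let $\hat\Pi_j$ be the projection onto $\cH_j$ for the inner product
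\[
\ip f{f'}_j:=\sum_{n=1}^N\pi_{j,n}f(\omega_n)f'(\omega_n),\qquad\pi_{j,n}\ge0,\quad\sum_n\pi_{j,n}=1,
\]
whose norm we write $\norm\cdot_j$. Ordinary least squares corresponds to $\pi_{j,n}=1/N$. With $\bm\psi_j$ an orthonormal basis of $\cH_j$, define
\[
\eta:=\max_j\sup_{f\in\cH_j,\,\norm f=1}\big|\norm f_j^2-1\big|,\qquad
\kappa:=\max_{j,n}|\bm\psi_j(\omega_n)|^2,\qquad\chi:=\eta\sqrt\kappa .
\]
These quantities do not involve the payoff. Let $\eps$ be positive and finite (any such upper bound for \eqref{eq:eps} may be used), and put
\[
\Lambda:=\eps+L+\EE\max_j(V_j-X_j),\qquad\bar\eps:=\Lambda^{2/3}\eps^{1/3}\big(1+\log(\Lambda/\eps)\big)^{1/2}.
\]
By \eqref{eq:wait} and Doob's inequality, $\Lambda\le\eps+2L+3\norm{\max_j|X_j|}$.

\begin{theorem}\label{th:paths}
For ordinary least squares on one set of paths and every $\delta\in(0,1)$, with probability at least $1-\delta-\Ps(\chi>1/20)$,
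\[
\max_{0\le j\le M}\norm{\hat v_j-V_j}\le C\big(\bar\eps/\delta+\Lambda\chi\big).
\]
\end{theorem}

\begin{theorem}\label{th:now}
Under Assumption \ref{as:sample}, the Regress-Now recursion \eqref{eq:RN} satisfies
\[
\max_{0\le j\le M}\big(\Es\norm{\hat u_j^{\it now}-V_j}^2\big)^{1/2}\le C\big(\bar\eps+\sqrt\theta\,(\Lambda+\norm{X_M})\big).
\]
\end{theorem}

With $N\ge CK\log K$ points per date one can take $\theta=O(K/N)$. The mean-square bound for Regress-Now thus has the term $K/N$ that \citet{BPS} identify for one period, while \eqref{eq:mainsample} does not.

Although $\chi$ is a maximum over all dates, it can be bounded without reference to $M$. Let $G_j=\EE[\bm e_j\bm e_j^T]$. We assume that $G_0$ is invertible, which requires the state at the first exercise date to be random.

\begin{lemma}\label{lem:gram}
Let $\pi_{j,n}=1/N$ and let $G_0$ be invertible.
\begin{itemize}
\item[(i)] If $h:=\EE|G_0^{-1/2}\bm e_M|^4<\infty$, then $\Es\chi\le CKh^{3/4}N^{-1/4}$.
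\item[(ii)] Suppose $|\bm\psi_j|^2\le\kappa_0$ for all $j$. Put $D=\log(\det G_M/\det G_0)$ and $x=\log(3K(1+2ND)/\delta)$. If $N\ge C\kappa_0x$, then $\chi\le C\kappa_0\sqrt{x/N}$ with probability at least $1-\delta$.
\end{itemize}
\end{lemma}

When $\kappa_0$ is of order $K$, part (ii) makes $\chi$ small if $K^2/N\to0$, up to the logarithm. This is the single-period growth condition of \citet{BPS}.

Lemma \ref{lem:LS} is not available on a fixed set of paths, so we compare the estimates with a deterministic process. A \emph{comparison pair} $(w,\alpha)$ consists of functions $w_j\in\cH_j$ with $w_j\ge X_j$ for $j\le M$, and nonnegative $\alpha_j\in L_2(\cF_j)$ for $j<M$. We put $r_j=w_j-\EE_jw_{j+1}$ and $\zeta_j=r_j-\alpha_j$ for $j<M$, and $\zeta_M=w_M-X_M$. Further,
\[
\Gamma:=\sum_{j\le M}\norm{\zeta_j}+\Big(\sum_{j<M}\ip{w_j-X_j}{\alpha_j}\Big)^{1/2},\qquad W:=\sum_{j<M}\norm{r_j}.
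\]
We define $\hat\Gamma$ like $\Gamma$, with $\ip\cdot\cdot_j$ and $\norm\cdot_j$ in the $j$th terms.

\begin{lemma}\label{lem:pair}
There is a comparison pair with $\Gamma+\max_j\norm{w_j-V_j}\le C\bar\eps$ and $W\le C\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:step}
In any $L_2$ space let $y=\max\{X-w,f-\alpha-\zeta\}$, where $w\ge X$ and $\alpha\ge0$. Then every number $x\in[0,\norm y]$ satisfies $x^2\le\norm f^2+2\ip{w-X}\alpha+2x\norm\zeta$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Fix a comparison pair. For almost every sample and all weights with $\chi\le1/20$,
\[
\max_j\norm{\hat v_j-w_j}\le3\hat\Gamma+6\chi W .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:paths}]
Take the pair of Lemma \ref{lem:pair}. It does not depend on the sample, so $\Es\hat\Gamma\le\Gamma$ by Jensen's inequality. Now apply Markov's inequality and Lemma \ref{lem:stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:now}]
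With the same pair put $y_j=\hat u_j^{\it now}-w_j$, $f_j=\hat\Pi_j\hat u_{j+1}^{\it now}-\EE_jw_{j+1}$ and $\sigma_j=\norm{w_{j+1}-\EE_jw_{j+1}}$. Since $\Pi_jw_{j+1}=\EE_jw_{j+1}$, the calculation in Step 4 above gives
\[
\Es\norm{f_j}^2\le\Es\norm{y_{j+1}}^2+2\theta\sigma_j^2 .
\]
We have $y_M=-\zeta_M$ and $y_j=\max\{X_j-w_j,f_j-r_j\}$. Apply Lemma \ref{lem:step} in $L_2(\PP\otimes\Ps)$ and sum over the dates. For $R^2=\max_j\Es\norm{y_j}^2$ this yields $R^2\le2\Gamma^2+2R\Gamma+2\theta\sum_j\sigma_j^2$. The $\sigma_j$ are the norms of the increments of a martingale with terminal value $w_M+\sum_jr_j$. Hence $\sum_j\sigma_j^2\le(\norm{w_M}+W)^2$, and Lemma \ref{lem:pair} completes the proof.
\end{proof}

\section{Polynomials and trigonometric polynomials as sieves}\label{sec:sieves}
We give one example on the whole of $\RR^d$, and one in which the convergence is faster than $N^{-1}$. In both, the dates are $t_j=jT/M$. Constants may now depend on the model, but not on $M$, $N$ or the degree $m$ of the basis.

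\bigskip\noindent{\it Brownian motion and polynomials}\\
Let $Z(t)$ be a $d$-dimensional standard Brownian motion observed at time $t_0+t$, where $t_0>0$. Let $X(t)=g(t,Z(t))$ satisfy Assumption \ref{as:decay} with the same $L$ for all $M$. Suppose that $g(t,0)$ is bounded and that $g(t,\cdot)$ is Lipschitz uniformly in $t$. The puts of Example \ref{ex:put} in the Black-Scholes model are of this form. Let $\cH_j$ consist of the polynomials in $Z(t_j)$ of degree at most $m$, with $m$ even. The Hermite martingales span these spaces.

\begin{lemma}\label{lem:poly}
For this basis $\eps\le Cm^{-1/2}$ for all $M$.
\end{lemma}

Theorem \ref{th:main} now gives the error $O(m^{-1/4})$ uniformly in $M$. For ordinary least squares on one set of paths, Theorem \ref{th:paths} and Lemma \ref{lem:gram}(i) give
\[
\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \sup_{M\ge1}\ \Ps\Big(\max_j\norm{\hat v_j-V_j}>\delta\Big)=0\qquad\text{for every }\delta>0 .
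\]
Neither the state space nor the fitted functions have to be truncated.

A Black-Scholes call behaves differently. No polynomial in the log-price dominates its payoff, so $\eps_A=\infty$. By Theorem \ref{th:american} the error of \eqref{eq:RL} tends to infinity with $M$ for every degree $m$, although polynomials are dense in $L_2$. Adding the discounted stock price to the basis removes the divergence, because the call minus the stock is Lipschitz in $Z$.

\bigskip\noindent{\it A rate faster than $N^{-1}$}\\
Like the fast-rate example of \citet{BPS}, this one has a compact domain. Let $Z$ be a Brownian motion with constant drift and volatility, taken modulo $2\pi$ and started from the uniform law. Let $X(t)=e^{-rt}g(Z(t))$, where $r\ge0$ and $g$ is continuous and periodic with $g''\ge-B$ in the sense of distributions. Convex kinks are allowed, so $g$ can coincide with a put payoff on any closed interval shorter than $2\pi$.

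Let $\cH_j$ be the trigonometric polynomials in $Z(t_j)$ of degree at most $m$. Assumption \ref{as:mart} holds after rescaling, since the functions $e^{ikz}$ are eigenfunctions of the transition operators. We call the weights \emph{calibrated} if
\[
\sum_{n=1}^N\pi_{j,n}\,p\big(Z(t_j,\omega_n)\big)=\EE\,p(Z(t_j))
\]
for all $j$ and all trigonometric polynomials $p$ of degree at most $2m$. Such weights can be computed by linear programming. They are the analogue here of the weighted Monte Carlo method of \citet{Avellaneda}.

\begin{theorem}\label{th:fast}
There are $c,C>0$ such that the following holds for large $N$ and $m=\lfloor cN/\log N\rfloor$. With probability at least $1-1/N$, one set of $N$ paths admits calibrated weights for every $M$, and with any such weights
\[
\sup_{M\ge1}\ \max_{0\le j\le M}\norm{\hat v_j-V_j}^2\le C\,\frac{\log^2N}{N^2}.
\]
\end{theorem}

\begin{lemma}\label{lem:weights}
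If $c$ is small and $N$ is large, then with probability at least $1-1/N$ calibrated weights exist at all times $t\in[0,T]$.
\end{lemma}

\begin{lemma}\label{lem:jackson}
For every $M$ there is a comparison pair with $\max_j\norm{w_j-V_j}\le C/m$ such that $\hat\Gamma\le C/m$ for all calibrated weights.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:fast}]
Calibrated weights reproduce the inner product on $\cH_j$, so $\chi=0$. Combine Lemmas \ref{lem:stab}, \ref{lem:weights} and \ref{lem:jackson}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With a martingale basis, the accuracy of Regress-Later on a fine exercise grid is decided by how well the basis approximates the value while staying above the payoff. The worst-case error is of order $\min\{\sqrt M\eps,\sqrt{L\eps}\}$, and in the American limit the method converges exactly when $\eps$ vanishes. This gives a criterion for choosing a basis: the basis should be able to superreplicate the claim cheaply. The sample size need not grow with the number of dates, and rates faster than $N^{-1}$ remain possible.

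Our results concern values and dual bounds, not the exercise rule read off from the fit. For ordinary least squares on reused paths and for Regress-Now, we have not determined whether the exponent $1/3$ can be raised to $1/2$. The fast rate on reused paths is proved only for calibrated weights.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
We drop the index $j$. The residual $b-d=u-v$ is orthogonal to $v$ and to $w$, so
\[
\norm{u-V}^2=\norm\Delta^2+q+2\ip{b-d}{v-V}=\norm\Delta^2+q+2\ip{b-d}{w-V}.
\]
On the other hand $u-V=\EE_j\Delta_{j+1}+b-a$, which gives
\[
\norm{u-V}^2\le\norm{\EE_j\Delta_{j+1}}^2+2\ip{u-V}{b-a}.
\]
Where $b>0$ we have $u=X\le w$. Where $a>0$ we have $V=X\le u$. Hence $\ip{u-V}{b-a}\le\ip{w-V}b$. Combine the two displays and use $\norm{\EE_j\Delta_{j+1}}^2=\norm{\Delta_{j+1}}^2-s_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:LS}]
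Assumption \ref{as:decay} and $X_{j+1}\le u_{j+1}$ give
\[
X_j-\EE_jv_{j+1}\le\ell+\EE_j(u_{j+1}-v_{j+1}).
\]
We multiply by $b_j\ge0$ and take expectations. Since $\EE b_j=\EE d_j\le\norm{d_j}$,
\[
\norm{b_j}^2\le\ell\norm{d_j}+\norm{b_j}\sqrt{q_{j+1}}\le\ell\norm{d_j}+\tfrac12\norm{b_j}^2+\tfrac12q_{j+1}.
\]
It remains to insert $\norm{b_j}^2=\norm{d_j}^2+q_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
The matrices $G_j$ increase with $j$ in the semidefinite order.

(i) We may assume $G_0=I$. Then $\kappa\le\max_{j,n}|\bm e_j(\omega_n)|^2$, and Doob's inequality gives $\Es\kappa^2\le CNh$. Also, $\eta$ is at most the largest Frobenius distance between $G_j$ and its sample version. We show that $\Es\eta^2\le CK^2h/N$. The claim then follows from the Cauchy-Schwarz inequality.

By polarisation it suffices to prove, for a scalar martingale $\mu$, that
\[
\Es\max_j\Big|\sum_n\big(\mu_j(\omega_n)^2-\EE\mu_j^2\big)\Big|^2\le CN\,\EE\mu_M^4 .
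\]
Let $A_j=\mu_0^2+\sum_{1\le i\le j}(\mu_i-\mu_{i-1})^2$. Burkholder's inequality gives $\EE A_M^2\le C\EE\mu_M^4$. The process $\mu^2-A$ is a martingale, so Doob's inequality bounds its contribution. Since $A$ is increasing, there is an auxiliary random index $\tau$ with $A_j=\EE[A_M\Ind_{\tau\le j}|\cF]$. Jensen's inequality and symmetrisation with independent signs $\sigma_n$ bound the contribution of $A$ by
\[
4\,\Es\max_j\Big|\sum_n\sigma_nA_M(\omega_n)\Ind_{\tau_n\le j}\Big|^2\le16N\,\EE A_M^2 .
\]
For the last step, order the terms by $\tau_n$ and apply Doob's inequality to the signs.

(ii) Split the dates greedily into blocks $\{s,\dots,t\}$ with $\det G_t\le(1+1/N)\det G_s$. There are at most $1+2ND$ blocks. Within a block, the eigenvalues of $G_s^{-1}G_t$ are at least one and their product is at most $1+1/N$. Hence $G_s\le G_j\le(1+1/N)G_s$ and $\operatorname{tr}(G_s^{-1}G_t)-K\le1/N$. The variable $U=\max_{s\le j\le t}|G_s^{-1/2}(\bm e_j-\bm e_s)|^2$ therefore satisfies $U\le6\kappa_0$ and, by Doob's inequality, $\EE U\le4/N$. By Bernstein's inequality its sample mean is at most $C\kappa_0x/N$, except with probability $e^{-x}$.

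By the matrix Chernoff inequality \citep{Tropp}, the sample Gram matrix of $\bm\psi_s$ is within $z\le1$ of the identity in operator norm, except with probability $2K\exp(-Nz^2/(3\kappa_0))$. We take $z^2=3\kappa_0x/N$. Outside these two events, the triangle inequality in the sample norm shows that every $f=\beta^T\bm e_j$ with $s\le j\le t$ satisfies
\[
\big|\norm f_j-\norm f\big|\le C\sqrt{\kappa_0x/N}\,\norm f .
\]
A union bound over the blocks gives $\eta\le C\sqrt{\kappa_0x/N}$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Let $m=\lceil(\Lambda/\eps)^{2/3}\rceil$. If $m>M$, take $w_j=p_j$ and $\alpha_j=a_j$. Then $\norm{\zeta_j}\le2\eps$, and \eqref{eq:compl} gives $\Gamma\le2m\eps+\sqrt{L\eps}$. Also $W\le L+2m\eps$, as required.

Now let $m\le M$. Put $j_i=\lfloor iM/m\rfloor$ and $\lambda=2L/m$, so that $(j_{i+1}-j_i)\ell\le\lambda$. Define $w_0=p_0+\lambda$ and
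\[
w_j=\EE_jp_{j_{i+1}}+\lambda\quad(j_i<j\le j_{i+1}),\qquad\alpha_{j_i}=V_{j_i}-\EE_{j_i}V_{j_{i+1}}\in[0,\lambda]
\]
for $0\le i<m$, with $\alpha_j=0$ at all other dates. Then $w_j\ge X_j$, and $\norm{w_j-V_j}\le\eps+\lambda$ by \eqref{eq:wait}. We have $\norm{\zeta_{j_i}}\le2\eps$ for $i<m$, and $r_j=0$ at the other dates before $M$. Since $\sum_j\norm{\alpha_j}\le L$, it follows that $W\le L+2m\eps$ and
\begin{equation}\label{eq:Gamma}
\Gamma\le(2m+1)\eps+\lambda+\Big((\eps+\lambda)L+\sum_{i<m}\ip{Y_{j_i}}{\alpha_{j_i}}\Big)^{1/2},\qquad Y:=V-X\ge0 .
\end{equation}

Let $B_i$ be the event that $Y_j=0$ for some $j_i\le j<j_{i+1}$. By \eqref{eq:compl}, $\alpha_{j_i}\le\lambda\PP(B_i|\cF_{j_i})$. The sum in \eqref{eq:Gamma} is therefore at most $\lambda\int_0^\infty\EE n(x)\,dx$, where $n(x)\le m$ counts the $i$ for which $Y_{j_i}>x$ and $B_i$ occurs.

Let $Y^*=\max_jY_j$. Let $U(x)$ be the number of passages of $Y$ from $0$ to above $x$ that take place after $Y$ first exceeds $x$. Then $n(x)\le\Ind_{Y^*>x}+U(x)$. After that first time, hold one unit of $Y$ from each visit to $0$ until $Y$ next exceeds $x$. Because $Y\ge0$, this strategy gains at least $xU(x)$. Because $\EE_jY_{j+1}\le Y_j+\ell$, its expected gain is at most $L\,\PP(Y^*>x)$. Thus
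\[
\EE n(x)\le\min\big\{m,\ (1+L/x)\PP(Y^*>x)\big\}.
\]
Splitting the integral at $L/m$ and $L$ gives $\int_0^\infty\EE n(x)\,dx\le L+L\log m+2\EE Y^*$. With our choice of $m$, \eqref{eq:Gamma} now yields $\Gamma\le C\bar\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $y'=\max\{X-w,f-\alpha\}=f-\alpha+b$ with $b\ge0$. Then $y'b\le0$ and $-y'\le w-X$. Pointwise, therefore,
\[
y'^2\le f^2+2y'(b-\alpha)\le f^2+2(w-X)\alpha .
\]
Since $|y-y'|\le|\zeta|$, we have $x\le\norm{y'}+\norm\zeta$. This implies $x^2\le\norm{y'}^2+2x\norm\zeta$: square $x-\norm\zeta$ if it is nonnegative, and otherwise use $x^2\le x\norm\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Put $h_j=\hat v_j-w_j$, $f_j=\EE_jh_{j+1}$ and $R=\max_j\norm{h_j}$. Put also $\hat b_j=(X_j-\EE_j\hat v_{j+1})^+$ and $\hat d_j=\hat\Pi_j\hat b_j$. Then $h_j,f_j\in\cH_j$ and $h_j-f_j=\hat d_j-r_j$. Since $1\in\cH_j$, we have $\kappa\ge1$ and thus $\eta\le\chi\le1/20$.

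We first bound the corrections by their means. As $\hat b_j\ge0$,
\[
(1-\eta)\norm{\hat d_j}^2\le\ip{\hat d_j}{\hat b_j}_j\le\sqrt\kappa\,\norm{\hat d_j}\ip1{\hat b_j}_j,\qquad
\ip1{\hat b_j}_j=\ip1{\hat d_j}_j\le\EE\hat d_j+\eta\norm{\hat d_j}.
\]
Hence $\norm{\hat d_j}\le\frac{10}9\sqrt\kappa\,\EE\hat d_j$. The means telescope, $\sum_j\EE\hat d_j=\EE h_0-\EE h_M+\sum_j\EE r_j$, and so
\begin{equation}\label{eq:TV}
\sum_{j<M}\norm{\hat d_j}\le\tfrac{10}9\sqrt\kappa\,(2R+W).
\end{equation}

Next, $h_j=\hat\Pi_j\max\{X_j-w_j,f_j-r_j\}$. Lemma \ref{lem:step}, applied in the sample norm with $x=\norm{h_j}_j$, gives
\[
\norm{h_j}_j^2-\norm{f_j}_j^2\le2\ip{w_j-X_j}{\alpha_j}_j+2.1R\norm{\zeta_j}_j .
\]
The left-hand side equals $\ip{h_j+f_j}{\hat d_j-r_j}_j$. It therefore differs from $\norm{h_j}^2-\norm{f_j}^2$ by at most $2\eta R(\norm{\hat d_j}+\norm{r_j})$. Moreover $\norm{f_j}\le\norm{h_{j+1}}$, and $h_M=-\hat\Pi_M\zeta_M$ satisfies $\norm{h_M}^2\le2.1R\norm{\zeta_M}_M$. Summing over the dates and using \eqref{eq:TV}, we obtain
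\[
R^2\le2\sum_{j<M}\ip{w_j-X_j}{\alpha_j}_j+2.1R\sum_{j\le M}\norm{\zeta_j}_j+\tfrac{38}9\chi RW+\tfrac{40}9\chi R^2 .
\]
The last term is at most $\frac29R^2$. Solving for $R$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Maxima and Gaussian averages preserve Lipschitz constants. Hence $V_j=f(Z(t_j))$ for a function $f$ whose Lipschitz constant is bounded uniformly in $j$ and $M$. Fix a real Schwartz function $\rho$ with integral one whose Fourier transform is supported in the unit ball. Let $f_\lambda$ be the convolution of $f$ with $\lambda^d\rho(\lambda\,\cdot)$. Then $|f-f_\lambda|\le C/\lambda$. The first derivatives of $f_\lambda$ are bounded by $C$ and have spectrum in the ball of radius $\lambda$. By Bernstein's inequality for band-limited functions, the directional derivatives of order $m$ are bounded by $C\lambda^{m-1}$.

The Taylor polynomial $P$ of $f_\lambda$ at $0$ of degree $m-1$ thus satisfies
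\[
|f(z)-P(z)|\le Q(z):=\frac C\lambda\Big(1+\frac{\lambda^m|z|^m}{m!}\Big).
\]
As $m$ is even, $P+Q$ is a polynomial of degree at most $m$ with $0\le P+Q-f\le2Q$. We have $\EE|Z(t_j)|^{2m}\le((t_0+T)(d+2m))^m$ and $m!\ge(m/e)^m$. The choice $\lambda=m/\big(e\sqrt{(t_0+T)(d+2m)}\big)$ gives $\norm{Q(Z(t_j))}\le2C/\lambda=O(m^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
We use the duality argument for positive quadrature rules; compare \citet{MNW}. Suppose that the gaps between the points $Z(t,\omega_n)$ on the circle are at most $1/(4m)$. Let $p$ be a trigonometric polynomial of degree at most $2m$ that is nonnegative at these points. By the $L_1$ Bernstein inequality $\int|p'|\le2m\int|p|$,
\[
\int p^-\le\frac1{4m}\int|p'|\le\frac12\int|p| ,
\]
and so $\int p\ge0$. By Farkas' lemma, the mean over the circle is a nonnegative combination of the point evaluations on this space. These are calibrated weights.

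To bound the gaps, split $[0,T]$ into $N^3$ equal intervals and the circle into $\lceil32\pi m\rceil$ equal arcs. Fix an interval and an arc. For large $N$, a path starts the interval in the arc and moves by less than $1/(16m)$ during it with probability at least $c'/m$, where $c'>0$ is absolute. The probability that no path does so, for some interval and some arc, is at most $CN^3m\exp(-c'N/m)$. This is at most $1/N$ if $c$ is small. Outside this event, every point of the circle is at all times within $1/(8m)$ of a path.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jackson}]
We identify random variables with functions on the circle. A periodic function with $f''\ge-B$ is $2\pi B$-Lipschitz, the measure $f''$ has total variation at most $4\pi B$, and
\begin{equation}\label{eq:semi}
f(z+y)\ge f(z)+f'(z+)y-By^2/2 .
\end{equation}
Applying \eqref{eq:semi} to $g$ and an increment of $Z$ shows that Assumption \ref{as:decay} holds with $L$ independent of $M$. Maxima and convolutions preserve the inequality $f''\ge-B$, so it holds for all $X_j$ and $V_j$.

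Let $J$ be the Jackson kernel. It is an even, nonnegative trigonometric polynomial of degree at most $m$ with $\int_{-\pi}^\pi J=1$ and $J(y)\le Cm(1+m|y|)^{-4}$ on $[-\pi,\pi]$. Write $Jf$ for the convolution, and put $\beta=\frac B2\int_{-\pi}^\pi y^2J(y)\,dy\le Cm^{-2}$. If $f''\ge-B$, then \eqref{eq:semi} gives $Jf\ge f-\beta$ and $J^2f\ge f-2\beta$. We take
\[
w_j=JV_j+\beta,\qquad\alpha_j=Ja_j\in[0,\ell].
\]
Then $0\le w_j-V_j\le C/m$ everywhere, and in particular $\norm{\zeta_M}_M\le C/m$. Convolutions commute, so $\zeta_j=0$ for $j<M$. It remains to show that $\ip{w_j-X_j}{\alpha_j}_j\le C\ell m^{-2}$.

Since the weights are calibrated,
\begin{equation}\label{eq:split}
\ip{w_j-X_j}{\alpha_j}_j\le\ip{J(V_j-X_j)}{Ja_j}+\ell\beta+\ell\ip{|Jg-g|}1_j .
\end{equation}
By \eqref{eq:compl}, the first term equals
\[
\ip{J^2V_j-V_j+2\beta}{a_j}-\ip{J^2X_j-X_j+2\beta}{a_j}.
\]
Both functions paired with $a_j$ are nonnegative and have mean $2\beta$. As $0\le a_j\le\ell$, this term is at most $2\beta\ell$.

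For the last term in \eqref{eq:split}, Taylor's formula gives $(Jg-g)(z)=\int k(z-y)\,g''(dy)$, where for $|y|\le\pi$
\[
0\le k(y)=\int_{|y|}^\pi(s-|y|)J(s)\,ds\le Cm^{-1}(1+m|y|)^{-2}.
\]
The weights integrate every translate of the Fej\'er kernel of degree $m$ exactly. Hence each arc of length $1/m$ carries weight at most $C/m$. Summing over such arcs gives $\ip{k(\cdot-y)}1_j\le Cm^{-2}$ for all $y$, and therefore $\ip{|Jg-g|}1_j\le Cm^{-2}$.
\end{proof}

\end{document}
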